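# A Short Proof of the Optimality of Cross-validation for Density Derivatives

Claude

*Autonomous unpublished manuscript*

SUMMARY

Härdle, Marron and Wand showed that cross-validation, applied to a kernel estimator of the $k$th derivative of a density, asymptotically minimizes integrated square error over polynomially many, polynomially small bandwidths. This almost sure result is derived here from two identities and one elementary moment bound. The kernel is symmetric with $2k$ bounded integrable derivatives, and the density and its $k$th derivative need only be square integrable. The companion statement, that the ratio of the selected to the optimal bandwidth tends to 1, is proved provided that separated bandwidths do not tie for the smallest risk. An example shows that it is false without some such proviso.

*Keywords*: ASYMPTOTIC OPTIMALITY; CROSS-VALIDATION; DENSITY DERIVATIVES; KERNEL ESTIMATORS

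## 1. INTRODUCTION

A kernel estimator of a density, or of one of its derivatives, requires a bandwidth. Least squares cross-validation (Rudemo, 1982; Bowman, 1984) supplies one by minimizing an estimate of the integrated square error. For the density itself, Hall (1983) and Stone (1984) proved that this does asymptotically as well as minimizing the error. Härdle, Marron and Wand (1990), referred to below as HMW, extended the method and the result to the $k$th derivative of a density $f$ with $2k+2$ bounded derivatives. Rates of convergence for the selected bandwidth and multivariate versions are given by Chacón and Duong (2013).

The proof in HMW has three ingredients. The first is an adaptation, not written out, of the proof of a theorem of Marron and Härdle (1986). The second is the martingale inequality of Burkholder (1973), and the third is Taylor expansion of the bias. Other routes are known for $k=0$. Stone (1984) combines Poissonization with a lower bound on the bias, and Nolan and Pollard (1987) use chaining for $U$-processes. The related oracle inequalities of Dalelane (2005) and Lerasle *et al.* (2016) rest on exponential inequalities for degenerate $U$-statistics.

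The proof of error optimality given here needs none of these tools. When two bandwidths are compared, the awkward linear term in the cross-validation function can be written exactly through inner products of the noise at one bandwidth with the bias at the other. The size of the bias then never has to be calculated. Every random remainder is controlled by the same moment bound, whose proof takes a few lines.

Several of the ingredients are borrowed. The separation of linear and degenerate terms goes back to Hoeffding (1948); both it and the comparison of bandwidths in pairs are used by Stone (1984) and HMW. The identity for the linear term comes from the commutativity of convolution, which Goldenshluger and Lepski (2011, equations (25) and (26)) exploit for a different selection rule. Bounding moments by counting repeated indices is classical; see Härdle and Marron (1985) for a related calculation. What appears to be new is the use of commutativity to reduce the whole cross-validation problem to one such count.

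Section 2 derives the identities. Section 3 shows by an example that theorem 1 of HMW, on the ratio of bandwidths, needs an extra hypothesis. Section 4 states a corrected form of that theorem, together with their theorem 2, on the ratio of errors, which is obtained in full and under weaker assumptions. The proofs are in Section 5.

## 2. IDENTITIES FOR DERIVATIVE CROSS-VALIDATION

Let $X_1,X_2,\ldots$ be independent with density $f$, fix an integer $k\geqslant0$ and put $g=f^{(k)}$. The norm and inner product of $L^2(\mathbb R)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $*$ is convolution. Recall that $\|p*q\|\leqslant\|q\|\int|p|$. Two assumptions are made throughout.

(A1) $K$ is symmetric, $\int K=1$, and $K,K',\ldots,K^{(2k)}$ exist and are bounded and integrable.

(A2) $f$ and $g$ are square integrable. It is enough that $g$ be a weak derivative.

Let $K_h^{(j)}$ be the $j$th derivative of $K_h(x)=h^{-1}K(x/h)$, and define the even functions

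$$G_h=(-1)^kK_h^{(2k)},\qquad J_h=(-1)^kK_h^{(k)}*K_h^{(k)}.$$

The estimator, its integrated square error and the cross-validation function of HMW are

$$\hat g_h(x)=n^{-1}\sum_{i=1}^nK_h^{(k)}(x-X_i),\qquad I(h)=\|\hat g_h-g\|^2,$$

$$\mathrm{CV}_k(h)=\|\hat g_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}G_h(X_i-X_j).$$

Derivatives may be moved across a convolution, as is seen by taking Fourier transforms. Hence $E\hat g_h=K_h*g$ and

$$(G_h*f)(y)=\langle K_h^{(k)}(\cdot-y),g\rangle. \tag{1}$$

Denote the bias and the noise by

$$b_h=K_h*g-g,\qquad \xi_h=\hat g_h-K_h*g.$$

Errors will be measured against

$$M(h)=\|b_h\|^2+v_h,\qquad v_h=n^{-1}\|K_h^{(k)}\|^2=n^{-1}h^{-2k-1}\|K^{(k)}\|^2>0.$$

Finally, for a bounded even function $G$, put

$$\bar G(x,y)=G(x-y)-(G*f)(x)-(G*f)(y)+\int(G*f)f,$$

$$U(G)=\frac1{n(n-1)}\sum_{i\ne j}\bar G(X_i,X_j).$$

The function $\bar G$ is symmetric, and $E\bar G(x,X_1)=0$ for every $x$.

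The first identity is the expansion of $I(h)=\|b_h+\xi_h\|^2$. The noise $\xi_h$ is the average of the functions $Y_i=K_h^{(k)}(\cdot-X_i)-K_h*g$, and $\langle Y_i,Y_j\rangle=\bar J_h(X_i,X_j)$. Thus

$$I(h)=\|b_h\|^2+n^{-2}\sum_{i=1}^n\|Y_i\|^2+2\langle\xi_h,b_h\rangle+(1-n^{-1})U(J_h). \tag{2}$$

Each $\|Y_i\|$ differs from $\|K_h^{(k)}\|$ by at most $\|g\|\int|K|$. So, for $h\leqslant1$ and with a non-random implied constant,

$$n^{-2}\sum_{i=1}^n\|Y_i\|^2=v_h\{1+O(h^{k+1/2})\}. \tag{3}$$

The second identity concerns $D(h)=\mathrm{CV}_k(h)-I(h)$. By equation (1), the average of $(G_h*f)(X_i)$ is $\langle\hat g_h,g\rangle$, with expectation $\langle\hat g_h-\xi_h,g\rangle$. The average of $G_h(X_i-X_j)$ over $i\neq j$ is therefore $U(G_h)+\langle\hat g_h+\xi_h,g\rangle$, and

$$D(h)=-\|g\|^2-2\langle\xi_h,g\rangle-2U(G_h).$$

The term $\langle\xi_h,g\rangle$ need not be small compared with $M(h)$. HMW approximate it by a centred average of $(-1)^kf^{(2k)}(X_i)$, which requires extra derivatives of $f$. This can be avoided. Since $K_{h'}*K_h^{(k)}=K_h*K_{h'}^{(k)}$, we have $K_{h'}*\xi_h=K_h*\xi_{h'}$. Taking inner products with $g$, and using the symmetry of $K$, gives

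$$\langle\xi_h,g+b_{h'}\rangle=\langle\xi_{h'},g+b_h\rangle.$$

Consequently

$$D(h)-D(h')=2\{\langle\xi_h,b_{h'}\rangle-\langle\xi_{h'},b_h\rangle-U(G_h)+U(G_{h'})\}. \tag{4}$$

From now on, $\hat h_k$ and $h_k^*$ denote any minimizers of $\mathrm{CV}_k$ and $I$ respectively over a finite non-random set $H_n$.

## 3. EXAMPLE

This section concerns only the ratio $\hat h_k/h_k^*$ and is not needed for theorem 2.

Suppose that $K$ is a probability density with finite variance $\mu$ and characteristic function $\kappa$, and that $g''$ is square integrable. Then $0\leqslant1-\kappa(t)\leqslant\mu t^2/2$, and $\{1-\kappa(t)\}/t^2\to\mu/2$ as $t\to0$. Writing $\tilde g$ for the Fourier transform of $g$, Plancherel's identity and dominated convergence give

$$h^{-4}\|b_h\|^2=\frac1{2\pi}\int h^{-4}\{1-\kappa(ht)\}^2|\tilde g(t)|^2\,\mathrm dt\to\tfrac14\mu^2\|g''\|^2\qquad\text{as }h\to0. \tag{5}$$

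The limit is positive because a density cannot be a polynomial. Hence $M(h)/A(h)\to1$ as $h\to0$, uniformly in $n$, where

$$A(h)=v_h+\tfrac14\mu^2\|g''\|^2h^4$$

is the approximate risk used by HMW. Its minimizer $h_A$ over $(0,\infty)$ is a constant multiple of $n^{-1/(2k+5)}$.

The assumptions of HMW do not require $H_n$ to contain any point near $h_A$. It may consist of two equally good points, one on each side. To be specific, let $k\geqslant1$, let $f$ be standard normal and let $K$ be the convolution with itself of a symmetric, infinitely differentiable, compactly supported density. Then $0\leqslant\kappa\leqslant1$.

By expression (5), $M(h)-M(2h)$ is continuous in $h$ and, for large $n$, changes sign between two fixed multiples of $n^{-1/(2k+5)}$. Take a zero $h$ in that range and put $H_n=\{h,2h\}$. For large $n$ this satisfies every assumption of HMW, as listed in remark 1 below, with $\delta$ small. Nevertheless, it is shown at the end of Section 5 that

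$$\liminf_{n\to\infty}P(\hat h_k\ne h_k^*)>0. \tag{6}$$

Thus $\hat h_k/h_k^*$ does not tend to 1, even in probability.

## 4. THEORETICAL RESULTS

The candidate bandwidths are restricted as follows.

(A3) For some $\delta,\rho>0$, $H_n\subset(0,n^{-\delta}]$ and $\operatorname{card}(H_n)\leqslant n^\rho$.

Call a sequence $h_n\in H_n$ *efficient* if $M(h_n)/\min_{H_n}M\to1$. Say that there is a *tie* if the ratio of some two efficient sequences does not tend to 1, as in Section 3. The theorems are numbered to match those of HMW.

*Theorem 1.* If conditions (A1)–(A3) hold and there is no tie, then

$$\hat h_k/h_k^*\to1\qquad\text{almost surely.}$$

There is no tie if, in addition to (A1)–(A3), $K$ is a probability density with finite variance, $f^{(k+2)}$ is square integrable and some $h_n\in H_n$ satisfy $h_n/h_A\to1$.

Optimality of the error holds whether or not there is a tie.

*Theorem 2.* If conditions (A1)–(A3) hold, then

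$$I(\hat h_k)/I(h_k^*)\to1\qquad\text{almost surely.}$$

*Remark 1.* HMW take $K$ to be a symmetric, compactly supported density with $2k$ bounded derivatives, and $f$ to have $2k+2$ continuous bounded derivatives. They impose (A3) and also $\min H_n\geqslant n^{(-1+\delta)/(k+1)}$. These assumptions imply ours. Only (A2) needs comment. Their $f$ is bounded, and so square integrable, while $k$ integrations by parts give

$$\|K_h*g\|^2=(-1)^k\int(K_h*f)(K_h*f^{(2k)})\leqslant\sup|f^{(2k)}|.$$

Letting $h\to0$, Fatou's lemma shows that $\|g\|<\infty$.

*Remark 2.* HMW deduce both theorems from their lemmas 1 and 2, which presuppose that $A$ is finite, i.e. that $f^{(k+2)}$ is square integrable. In that case $M$ may be replaced by $A$ in expressions (9) and (10) below, which then become those two lemmas. Hence every consequence of their lemmas is recovered.

*Remark 3.* HMW suggest in their remark 2 that at least $2k$ derivatives of $f$ are essential. For theorem 2, $k$ derivatives suffice. The normal kernel and higher order kernels satisfying (A1) are also covered, and no lower bound on the bandwidths is needed.

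*Remark 4.* The mean integrated square error equals $M(h)-n^{-1}\|K_h*g\|^2$, which is $M(h)\{1+o(1)\}$ uniformly on $H_n$. The proof shows that $\hat h_k$ is almost surely efficient. Both theorems therefore remain true, under the same hypotheses, when $I$ and $h_k^*$ are replaced by this function and its minimizer over $H_n$.

## 5. PROOFS

The remainders in identities (2) and (4) are all covered by the following lemma.

*Lemma 1.* Under conditions (A1)–(A3) there are random variables $\epsilon_n$, tending to 0 almost surely, such that for all $h,h'\in H_n$

$$|\langle\xi_h,b_{h'}\rangle|\leqslant\epsilon_nv_h^{1/2}\|b_{h'}\|, \tag{7}$$

$$|U(G_h)|+|U(J_h)|\leqslant\epsilon_nv_h. \tag{8}$$

*Proof of theorem 2.* Note that $2v_h^{1/2}\|b_{h'}\|\leqslant M(h)+M(h')$. Substituting lemma 1 and equation (3) into identities (2) and (4) gives, almost surely,

$$\max_{h\in H_n}|I(h)/M(h)-1|\to0, \tag{9}$$

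$$\max_{h,h'\in H_n}\frac{|D(h)-D(h')|}{M(h)+M(h')}\to0. \tag{10}$$

Because $\mathrm{CV}_k(\hat h_k)\leqslant\mathrm{CV}_k(h_k^*)$, it follows that

$$0\leqslant I(\hat h_k)-I(h_k^*)\leqslant D(h_k^*)-D(\hat h_k)=o\{M(\hat h_k)+M(h_k^*)\}=o\{I(\hat h_k)\}.$$

Division by $I(\hat h_k)$ proves the theorem.

*Proof of theorem 1.* By expression (9) and theorem 2, both $h_k^*$ and $\hat h_k$ are almost surely efficient. This gives the first assertion. Under the additional conditions, expression (5) shows that every efficient sequence $h_n$ has $A(h_n)/A(h_A)\to1$. Now

$$A(th_A)/A(h_A)=\{4t^{-2k-1}+(2k+1)t^4\}/(2k+5),$$

which does not depend on $n$, decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. Hence $h_n/h_A\to1$, and there is no tie.

Lemma 1 in turn rests on a single moment bound.

*Lemma 2.* Let $r$ be 1 or 2, let $n^{-1}\leqslant\eta\leqslant1$ and let $w$ be a measurable function of $r$ real variables with $|w|\leqslant B$. Suppose that $Ew=0$ and $E|w|\leqslant B\eta$ whenever one argument is replaced by $X_1$ and the other, if any, is held fixed. Put

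$$S(w)=n^{-r/2}\sum w(X_{i_1},\ldots,X_{i_r}),$$

where the sum is over $r$-tuples of distinct indices from $1,\ldots,n$. Then, for $m=1,2,\ldots$,

$$E\{S(w)^{2m}\}\leqslant C_mB^{2m}\eta^m,$$

with $C_m$ depending only on $m$.

*Proof.* We may take $B=1$. Expand the $2m$th power of the sum into products of $2m$ factors. A product in which some index occurs only once has mean 0, so only products with $l\leqslant rm$ distinct indices contribute. For each $l$ there are at most $n^ll^{2rm}$ of these.

Read such a product from left to right, and call a factor *new* if it contains an index not met before. At least $l/r$ factors are new. Take absolute values and bound the other factors by 1. Then integrate out the new factors from right to left, each with respect to a variable that it introduced. That variable occurs in no other remaining factor, so each step contributes at most $\eta$. The mean of the product is thus at most $\eta^{l/r}$. Since $n\eta^{1/r}\geqslant1$,

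$$E\{S(w)^{2m}\}\leqslant n^{-rm}\sum_{l=1}^{rm}l^{2rm}(n\eta^{1/r})^l\leqslant C_m\eta^m.$$

*Proof of lemma 1.* We may assume that $\delta\leqslant1$. Below, $C$ denotes constants that do not depend on $n$, $h$ or $h'$.

Inequality (7) is trivial if $b_{h'}=0$. Otherwise put

$$\psi(y)=\frac{\langle K_h^{(k)}(\cdot-y),b_{h'}\rangle}{\|K_h^{(k)}\|\,\|b_{h'}\|},\qquad w=\psi-E\psi(X_1),$$

so that $S(w)=\langle\xi_h,b_{h'}\rangle/(v_h^{1/2}\|b_{h'}\|)$. By the Cauchy–Schwarz inequality, $|\psi|\leqslant1$ and

$$E|\psi(X_1)|\leqslant\frac{\bigl\|\,|K_h^{(k)}|*f\,\bigr\|}{\|K_h^{(k)}\|}\leqslant\frac{\|f\|\int|K_h^{(k)}|}{\|K_h^{(k)}\|}=Ch^{1/2}.$$

For inequality (8), let $G$ be $G_h$ or $J_h$. In each case $G(x)=h^{-2k-1}L(x/h)$ for a fixed bounded integrable function $L$. Put $w=h^{2k+1}\bar G$, so that

$$S(w)=(1-n^{-1})\|K^{(k)}\|^2\,U(G)/v_h.$$

Then $|w|\leqslant4\sup|L|$. For every $x$, the Cauchy–Schwarz inequality gives

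$$E|L\{(x-X_1)/h\}|\leqslant\|L\|\,\|f\|\,h^{1/2},$$

and the same quantity bounds each of the three centring terms in $w$. Hence $E|w(x,X_1)|\leqslant Ch^{1/2}$.

There are at most $3n^{2\rho}$ of these functions $w$, and all satisfy the conditions of lemma 2 with $\eta=n^{-\delta/2}$ and a common constant $B$. For $\epsilon>0$, Markov's inequality yields

$$P\{\max_w|S(w)|>\epsilon\}\leqslant3C_m(B/\epsilon)^{2m}n^{2\rho-m\delta/2}.$$

This is summable in $n$ when $m$ is large. By the Borel–Cantelli lemma, $\max_w|S(w)|\to0$ almost surely. Lemma 1 follows, and with it both theorems.

*Verification of the example.* Let $h$ be as in Section 3 and put $\sigma=n^{-1}h^{-2k-1/2}$. We show that $I(h)-I(2h)$ and $\mathrm{CV}_k(h)-\mathrm{CV}_k(2h)$ have opposite signs with probability bounded away from 0. The cause is a negative correlation of the kind found for $k=0$ by Hall and Marron (1987). Define

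$$Z_{\mathrm I}=U(J_h-J_{2h})/\sigma,\qquad Z_{\mathrm C}=U(J_h-J_{2h}-2G_h+2G_{2h})/\sigma.$$

The two arguments of $U$ have the form $h^{-2k-1}L(x/h)$, with fixed bounded integrable functions $L=L_{\mathrm I}$ and $L=L_{\mathrm C}$. Forming $w$ as in the preceding proof, each $Z$ equals $n(n-1)^{-1}h^{-1/2}S(w)$. As $f$ is now bounded, $E|L\{(x-X_1)/h\}|$ and the centring terms are uniformly $O(h)$. Lemma 2 with $\eta=h$ shows that $Z_{\mathrm I}$ and $Z_{\mathrm C}$ have bounded fourth moments.

For $s,s'\in\{h,2h\}$, the quantity $\langle\xi_s,b_{s'}\rangle$ is the centred average of $(-1)^k(K_s*b_{s'}^{(k)})(X_i)$. By Taylor's theorem, $b_{s'}^{(k)}=K_{s'}*f^{(2k)}-f^{(2k)}$ is uniformly $O(h^2)$. The average therefore has standard deviation $O(n^{-1/2}h^2)=O(\sigma h^k)$. The error term in equation (3) is also $O(\sigma h^k)$. Since $k\geqslant1$ and $M(h)=M(2h)$, identities (2) and (4) give

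$$\frac{I(h)-I(2h)}\sigma=Z_{\mathrm I}+o_p(1),\qquad\frac{\mathrm{CV}_k(h)-\mathrm{CV}_k(2h)}\sigma=Z_{\mathrm C}+o_p(1). \tag{11}$$

Only matching pairs of indices contribute to $E(Z_{\mathrm I}Z_{\mathrm C})$, and the density of $X_1-X_2$ is bounded and continuous with value $\|f\|^2$ at 0. Thus

$$E(Z_{\mathrm I}Z_{\mathrm C})=\frac{2n}{(n-1)h}\Bigl[E(L_{\mathrm I}L_{\mathrm C})\{(X_1-X_2)/h\}+O(h^2)\Bigr]\to2\|f\|^2\langle L_{\mathrm I},L_{\mathrm C}\rangle.$$

Write $\alpha=\kappa(t)$ and $\beta=\kappa(2t)$. These lie in $[0,1]$ and are unequal for small $t\ne0$. The Fourier transforms of $L_{\mathrm I}$ and $L_{\mathrm C}$ are $t^{2k}(\alpha^2-\beta^2)$ and $t^{2k}(\alpha-\beta)(\alpha+\beta-2)$, so

$$\langle L_{\mathrm I},L_{\mathrm C}\rangle=-\frac1{2\pi}\int t^{4k}(\alpha-\beta)^2(\alpha+\beta)(2-\alpha-\beta)\,\mathrm dt<0.$$

Hence $W=-Z_{\mathrm I}Z_{\mathrm C}$ has bounded second moment, and $EW\to2c$ for some $c>0$. The inequality

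$$EW\leqslant c+\{E(W^2)\,P(W>c)\}^{1/2}$$

shows that $\liminf P(W>c)>0$. Together with expression (11), this proves inequality (6).
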